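\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Id}{Id}

\title{Entropy of Compact Operators via Random Lines with Applications to Second-Order Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Allard and B\"olcskei that turns a two-term expansion of the eigenvalues of a compact operator into two-term expansions of its entropy and entropy numbers. The proof covers an ellipsoid by balls centered on random lines through the origin. Its error term is logarithmic, which doubles the range of exponents allowed in the theorem.
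\end{abstract}

\section{Introduction}

The entropy of a compact operator is the number of bits needed to describe the image of the unit ball to a given accuracy. Its dependence on the spectrum is a classical question in operator theory \cite{CS}, data compression \cite{Donoho,DPP}, and probability \cite{LP}. In Hilbert space, it amounts to asking how many equal balls are needed to cover an ellipsoid.

For eigenvalues of the form $c_1n^{-\alpha_1}+c_2n^{-\alpha_2}+o(n^{-\alpha_2})$ with $\alpha_2<\alpha_1+1/2$, Allard and B\"olcskei \cite[Theorem~3]{AB} determined the first two terms of the entropy and of the entropy numbers. The existing proofs \cite{ABell,Allard} cut the ellipsoid into blocks and rest on Rogers' theorem on covering a ball by smaller balls \cite{Rogers}. We give a proof that needs neither a decomposition nor any previous covering theorem. Its geometric part consists of one quadratic identity, one projection, and a union bound. The theorem then follows for all $\alpha_2<\alpha_1+1$.

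Finally, we revisit the two applications in \cite{AB}. The entropy rate of the Landau-Pollak-Slepian operator is recovered in a few lines, and the second-order term for Sobolev balls is obtained in the plane as well. These applications are not needed for the main proof.

\subsection{Notation and terminology}

Throughout, $\mathcal H$ is a separable real Hilbert space with norm $\|\cdot\|$, closed unit ball $\B$, and identity operator $\Id$. The set of positive integers is $\N^*$. The symbol $\vol_d$ denotes $d$-dimensional Hausdorff measure, so that $\vol_0$ counts points. The unit ball of $\R^d$ has volume $\omega_d$, and its boundary has area $d\,\omega_d$. We use $\log$ for binary and $\ln$ for natural logarithms, and $f\sim g$ means $f/g\to1$.

\section{Entropy of compact operators}\label{sec:main}

We begin by recalling the quantities to be estimated.

\begin{definition}[Entropy and entropy numbers]
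For a compact linear operator $T\colon\mathcal H\to\mathcal H$ and $\eps>0$, let $N(\eps;T)$ be the least number of closed balls of radius $\eps$ in $\mathcal H$ that cover $\overline{T(\B)}$. The entropy and the entropy numbers of $T$ are
\[
H(\eps;T)\coloneqq\log N(\eps;T)
\quad\text{and}\quad
\eps_m(T)\coloneqq\inf\{\eps>0\mid H(\eps;T)\le m\},\quad m\in\N^*.
\]
\end{definition}

As in \cite{AB}, we take $T$ to be positive and self-adjoint. Its non-zero eigenvalues, repeated according to multiplicity, are $\lambda_1\ge\lambda_2\ge\cdots$, and we set
\[
M_T(\eps)\coloneqq\#\{n\mid\lambda_n\ge\eps\},
\qquad
D(\eps)\coloneqq\prod_{\lambda_n>\eps}\frac{\lambda_n}{\eps}.
\]
A standard volume comparison gives $H(\eps;T)\ge\log D(\eps)$, so the difficulty lies in the upper bound. The classical estimate \cite[Proposition~1.3.2]{CS} loses a constant factor in the radius. The exact first-order term for polynomial decay is due to Donoho \cite{Donoho} and Luschgy and Pag\`es \cite{LP}. Dumer, Pinsker, and Prelov \cite{DPP} showed that the volume bound is tight to first order for finite-dimensional ellipsoids that are not too elongated.

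The second-order term in \cite{AB} is taken from \cite[Theorem~17]{ABell}. There, the semi-axes are grouped into blocks, the ellipsoid is enclosed in a finite union of products of balls, each ball is covered by means of \cite[Theorem~3]{Rogers}, and the number of blocks is tuned. The most general outcome of this method known to us is due to Allard \cite[Theorem~2]{Allard}. Under a regularity condition on $M=M_T(\eps)$, it reads
\begin{equation}\label{eq:known}
H(\eps;T)=\log D(\eps)+O_{\eps\to0}\Big(\min\Big\{M,\sqrt{M\ln (M)\ln(1/\eps)}\Big\}\Big).
\end{equation}
An error of this square-root size accounts for the restriction $\alpha_2<\alpha_1+1/2$.

We treat all semi-axes at once. The point is that a suitably distributed random line through the origin passes within distance $\eps$ of any given point of the ellipsoid with probability not much smaller than $1/D(\eps)$. Since placing centers along a line costs very little, this leads to the following bound, which requires no assumption on the decay of the eigenvalues.

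\begin{theorem}\label{thm:cover}
Every positive self-adjoint compact operator $T\ne0$ on $\mathcal H$ satisfies
\[
D(\eps)\le N(\eps;T)\le 2^{9}\,M_T(\eps/2)^5\,(\lambda_1/\eps)^2\,D(\eps),
\quad\text{for all }\eps\in(0,\lambda_1).
\]
\end{theorem}

\begin{proof}
For the lower bound, project an $\eps$-covering orthogonally onto the span of the eigenvectors with $\lambda_n>\eps$. The projected balls cover an ellipsoid whose volume is $D(\eps)$ times the volume of each of them.

For the upper bound, let $\rho\in(0,\lambda_1)$, $d\coloneqq\#\{n\mid\lambda_n>\rho\}$, and $k\in\N^*$. We will show that
\begin{equation}\label{eq:raw}
N\big(\rho+2\lambda_1\sqrt d/k;\,T\big)\le2\,(2k+1)^2d^2D(\rho).
\end{equation}
In proving \eqref{eq:raw}, we may replace $T$ by $T/\rho$ and so assume $\rho=1$. Write $D\coloneqq D(1)$. Let $V$ be the span of the first $d$ eigenvectors, identified with $\R^d$ through an orthonormal basis, and let $S$ be its unit sphere. Define
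\[
A\coloneqq\begin{cases}T&\text{on }V,\\ \Id&\text{on }V^\perp,\end{cases}
\qquad\qquad C\coloneqq(A^2-\Id)^{1/2}.
\]
Then $\|A\|=\lambda_1$, and $C$ is invertible on $V$ and zero on $V^\perp$. As $\|A^{-1}T\|\le1$, it suffices to cover $A(\B)$. For all $u,v\in\mathcal H$, we have
\begin{equation}\label{eq:ivory}
\|Au-Cv\|^2-\|u\|^2=\|Av-Cu\|^2-\|v\|^2,
\end{equation}
because $AC=CA$ makes both sides equal to $\|Cu\|^2+\|Cv\|^2-2\langle ACu,v\rangle$.

\medskip\noindent
\emph{One point.} Fix $u\in\B$ with $Cu\neq0$, and consider the set
\[
G\coloneqq\{\theta\in S\mid\|A\theta-t\,Cu\|\le1\text{ for some }t\in\R\},
\]
which depends on $u$ only through $Cu$. For such $\theta$ and $t$, the identity \eqref{eq:ivory} applied to the pair $(tu,\theta)$ gives $\|tAu-C\theta\|\le|t|$. Since $C\theta\ne0$, we have $t\neq0$ and may divide by $|t|$. Hence
\begin{equation}\label{eq:line}
\operatorname{dist}(Au,\R\,C\theta)\le1,\quad\text{for all }\theta\in G.
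\end{equation}
To see that $G$ is large, let $K\coloneqq A^{-1}(\B\cap V)$. This is a subset of $\B\cap V$ of volume $\omega_d/D$. Let $P$ be the orthogonal projection of $V$ onto the hyperplane perpendicular to $A^{-1}Cu$. By definition, $G=\{\theta\in S\mid P\theta\in P(K)\}$. As $P(K)\subseteq P(\B\cap V)=P(S)$, it follows that $P(G)=P(K)$. Projections do not increase area, and the chords of $K$ have length at most $2$, so
\begin{equation}\label{eq:prob}
\vol_{d-1}(G)\ge\vol_{d-1}(P(K))\ge\frac{\vol_d(K)}{2}=\frac{\vol_{d-1}(S)}{2dD}.
\end{equation}

\medskip\noindent
\emph{All points.} Put $q\coloneqq2k+1$, and let $U$ be the set of $u\in\B$ whose $d$ coordinates in $V$ are integer multiples of $1/k$. As $u$ ranges over $U$, the vector $Cu$ takes at most $q^d$ values, so at most $q^d$ sets $G$ arise. Draw $L\coloneqq\lceil2d^2D\ln q\rceil$ independent uniform points $\theta_1,\dots,\theta_L$ from $S$. By \eqref{eq:prob}, a given $G$ contains none of them with probability at most
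\[
\Big(1-\frac1{2dD}\Big)^L<e^{-L/(2dD)}\le q^{-d}.
\]
Some choice of $\theta_1,\dots,\theta_L$ therefore meets all these sets. By \eqref{eq:line}, every $Au$ with $u\in U$ is then within distance $1$ of one of the lines $\R\,C\theta_i$. This also holds if $Cu=0$, since in that case $\|Au\|=\|u\|\le1$.

On each line, place $q$ centers at signed distances $j\lambda_1/k$, $j=-k,\dots,k$, from the origin. The point of the line nearest to $Au$ has norm at most $\|Au\|\le\lambda_1$, so it is within $\lambda_1/k$ of a center. For an arbitrary $u\in\B$, rounding its coordinates in $V$ towards zero produces a point of $U$ and moves $Au$ by at most $\lambda_1\sqrt d/k$. Thus $qL$ balls of radius $1+2\lambda_1\sqrt d/k$ cover $A(\B)$. Since $L\le2d^2D(1+\ln q)\le2d^2Dq$, this proves \eqref{eq:raw}.

\medskip\noindent
\emph{Choice of parameters.} Returning to the original $T$, we apply \eqref{eq:raw} with
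\[
M\coloneqq M_T(\eps/2),\qquad
\rho\coloneqq\Big(1-\frac1{2M}\Big)\eps,\qquad
k\coloneqq\big\lceil4M^{3/2}\lambda_1/\eps\big\rceil.
\]
As $\rho\ge\eps/2$, we have $d\le M$, so the radius in \eqref{eq:raw} is at most $\eps$. Moreover, $2k+1\le11M^{3/2}\lambda_1/\eps$, and Bernoulli's inequality gives $D(\rho)\le(\eps/\rho)^MD(\eps)\le2D(\eps)$. Hence $N(\eps;T)\le484\,M^5(\lambda_1/\eps)^2D(\eps)$.
\end{proof}

Several ingredients of this proof are classical. For $u,v\in S$, the identity \eqref{eq:ivory} is Ivory's lemma for the confocal ellipsoids $A(S)$ and $C(S)$, see \cite{IT}. Covering a finite net by a random choice is the usual argument of Shannon's source coding theory (see \cite[Chapter~10]{CT}) and of Rogers \cite{Rogers}. The semi-axes of $C(S)$ are proportional to the standard deviations of the codewords in Gaussian reverse water-filling \cite[Chapter~10]{CT}. Rescaling a codeword by a separately encoded scalar is known as shape-gain quantization \cite{GG}, and rescaled random codebooks appear, e.g., in \cite{HOP}. What appears to be new is the use of Ivory's lemma to reduce the probability estimate to the projection bound \eqref{eq:prob}.

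The main theorem now follows by calculus. The statement below is \cite[Theorem~3]{AB}, with the condition $\alpha_2<\alpha_1+1/2$ relaxed to $\alpha_2<\alpha_1+1$.

\begin{theorem}\label{thm:main}
Let $c_1,\alpha_1>0$ and $c_2,\alpha_2\in\R$. Assume either that $\alpha_1<\alpha_2<\alpha_1+1$, or that $\alpha_2=\alpha_1$ and $c_2=0$. If $T$ is a positive self-adjoint compact operator on $\mathcal H$ with
\[
\lambda_n=c_1n^{-\alpha_1}+c_2n^{-\alpha_2}+o_{n\to\infty}(n^{-\alpha_2}),
\]
then
\begin{equation}\label{eq:main1}
H(\eps;T)=\frac{\alpha_1c_1^{1/\alpha_1}}{\ln 2}\,\eps^{-\frac1{\alpha_1}}
+\frac{c_2\,c_1^{(1-\alpha_2)/\alpha_1}}{(\alpha_1-\alpha_2+1)\ln 2}\,\eps^{-\frac{\alpha_1-\alpha_2+1}{\alpha_1}}
+o_{\eps\to0}\Big(\eps^{-\frac{\alpha_1-\alpha_2+1}{\alpha_1}}\Big)
\end{equation}
and
\begin{equation}\label{eq:main2}
\eps_m(T)=c_1\Big(\frac{\alpha_1}{m\ln 2}\Big)^{\alpha_1}
+\frac{c_2}{\alpha_1-\alpha_2+1}\Big(\frac{\alpha_1}{m\ln 2}\Big)^{\alpha_2}
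+o_{m\to\infty}(m^{-\alpha_2}).
\end{equation}
\end{theorem}

\begin{proof}
Set $\alpha\coloneqq\alpha_1$, $\delta\coloneqq\alpha_2-\alpha_1$, $c\coloneqq c_1$, and $b\coloneqq c_2/c_1$, and write $\eps=cx^{-\alpha}$ with $x\to\infty$. Since $\lambda_n=O(n^{-\alpha})$, we have $M_T(\eps/2)=O(x)$, and Theorem~\ref{thm:cover} yields $H(\eps;T)=\log D(\eps)+O(\log x)$. As $\delta<1$, this error is $o(x^{1-\delta})$. Evaluating $D(\eps)$ by Lemma~\ref{lem:sum} in the Appendix, we get
\[
H(cx^{-\alpha};T)=\frac{\alpha}{\ln2}\Big(x+\frac{b}{\alpha(1-\delta)}\,x^{1-\delta}+o(x^{1-\delta})\Big).
\]
Substituting $x=(c/\eps)^{1/\alpha}$ gives \eqref{eq:main1}, and Lemma~\ref{lem:inv} with $s=b/(\alpha(1-\delta))$ gives \eqref{eq:main2}.
\end{proof}

For polynomially decaying eigenvalues, Theorem~\ref{thm:cover} thus replaces the error in \eqref{eq:known} by $O(\log(1/\eps))$. The resulting range of exponents extends all the way to the pole of the second coefficients in \eqref{eq:main1} and \eqref{eq:main2}. In the same way, the hypothesis $\beta_2>\beta_1/2$ can be dropped from the counting-function version \cite[Corollary~4]{AB}.

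\begin{corollary}\label{cor:count}
Let $\kappa_1,\beta_1,\beta_2>0$ and $\kappa_2\in\R$. Assume either that $\beta_2<\beta_1$, or that $\beta_2=\beta_1$ and $\kappa_2=0$. If $T$ is a positive self-adjoint compact operator on $\mathcal H$ with
$M_T(\gamma)=\kappa_1\gamma^{-\beta_1}+\kappa_2\gamma^{-\beta_2}+o_{\gamma\to0}(\gamma^{-\beta_2})$, then
\[
H(\eps;T)=\frac{\kappa_1}{\beta_1\ln2}\,\eps^{-\beta_1}+\frac{\kappa_2}{\beta_2\ln2}\,\eps^{-\beta_2}+o_{\eps\to0}(\eps^{-\beta_2})
\]
and, with $\nu\coloneqq(1+\beta_1-\beta_2)/\beta_1$,
\[
\eps_m(T)=\Big(\frac{\kappa_1}{m\beta_1\ln2}\Big)^{1/\beta_1}
+\frac{\kappa_2}{\kappa_1\beta_2}\Big(\frac{\kappa_1}{m\beta_1\ln2}\Big)^{\nu}+o_{m\to\infty}(m^{-\nu}).
\]
\end{corollary}

\begin{proof}
Summing $\ln(\lambda_n/\eps)=\int_\eps^{\lambda_n}d\gamma/\gamma$ over $\lambda_n>\eps$ gives the formula (cf.\ \cite{Allard})
\begin{equation}\label{eq:int}
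\ln D(\eps)=\int_\eps^\infty\frac{M_T(\gamma)}{\gamma}\,d\gamma.
\end{equation}
By Theorem~\ref{thm:cover}, $H(\eps;T)=\log D(\eps)+O(\log(1/\eps))$, so the first claim follows by integration. The second is Lemma~\ref{lem:inv} with $\alpha=1/\beta_1$, $c=\kappa_1^{\alpha}$, $\delta=1-\beta_2/\beta_1$, and $s=\beta_1\kappa_2\kappa_1^{\delta-1}/\beta_2$.
\end{proof}

\section{Applications}

We turn to the two examples of \cite{AB}. Each uses one known result on eigenvalue asymptotics.

\subsection{Entropy of the Landau-Pollak-Slepian operator}

Let $\Omega,W\subset\R^d$ be compact and let $r>0$. On the complex space $L^2(\R^d)$, let $P_{r\Omega}$ be multiplication by the indicator of $r\Omega$, and let $P_W$ be the Fourier multiplier given by the indicator of $W$ (in angular frequency). The operator $T_r\coloneqq P_{r\Omega}P_WP_{r\Omega}$ is compact and self-adjoint, with spectrum in $[0,1]$. By a theorem of Landau \cite{Landau}, its eigenvalue-counting function $M_r$ satisfies
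\begin{equation}\label{eq:landau}
\lim_{r\to\infty}\frac{M_r(\gamma)}{r^d}=\Lambda\coloneqq\frac{\vol_d(\Omega)\vol_d(W)}{(2\pi)^d},
\quad\text{for all }\gamma\in(0,1).
\end{equation}
Since Theorem~\ref{thm:cover} is non-asymptotic, it applies to the whole family $T_r$ and recovers the entropy rate found in \cite[Section~3.1]{AB}.

\begin{theorem}
For every $\eps\in(0,1]$, we have $\lim_{r\to\infty}r^{-d}H(\eps;T_r)=2\Lambda\log(1/\eps)$.
\end{theorem}

\begin{proof}
Viewing $L^2(\R^d)$ as a real space doubles all multiplicities. Theorem~\ref{thm:cover}, together with \eqref{eq:int} and \eqref{eq:landau}, therefore gives
\[
H(\eps;T_r)=\frac2{\ln2}\int_\eps^1\frac{M_r(\gamma)}\gamma\,d\gamma+O_{r\to\infty}(\log r).
\]
This includes the case $\eps\ge\|T_r\|$, in which both the entropy and the integral vanish. Divide by $r^d$ and apply dominated convergence, using $M_r(\gamma)\le M_r(\eps/2)=O(r^d)$.
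\end{proof}

\subsection{Metric entropy of unit balls in Sobolev spaces}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary whose periodic billiard trajectories form a set of measure zero. Ivrii \cite{Ivrii} proved that the number of eigenvalues of the Dirichlet Laplacian $-\Delta$ not exceeding $\mu$ is $\kappa_1\mu^{d/2}+\kappa_2\mu^{(d-1)/2}+o_{\mu\to\infty}(\mu^{(d-1)/2})$, where
\[
\kappa_1=\frac{\omega_d\vol_d(\Omega)}{(2\pi)^d},\qquad
\kappa_2=-\frac{\omega_{d-1}\vol_{d-1}(\partial\Omega)}{4(2\pi)^{d-1}}.
\]
For $k\in\N^*$, we define the Sobolev ball of order $k$ spectrally, as the image of the unit ball of the real space $L^2(\Omega)$ under $T\coloneqq(\Id+(-\Delta)^k)^{-1/2}$. For $k=1$, this is the unit ball of $W^{1,2}_0(\Omega)$. The following expansion is given in \cite[Section~3.2]{AB} for $d\ge3$. For $d=2$, its second term is smaller than the error in \eqref{eq:known}.

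\begin{theorem}
Under the above assumptions, we have
\[
H(\eps;T)=\frac{k\,\kappa_1}{d\ln2}\,\eps^{-\frac dk}+\frac{k\,\kappa_2}{(d-1)\ln2}\,\eps^{-\frac{d-1}k}+o_{\eps\to0}\big(\eps^{-\frac{d-1}k}\big).
\]
\end{theorem}

\begin{proof}
For $\gamma\in(0,1)$, the number $M_T(\gamma)$ counts the Dirichlet eigenvalues not exceeding $(\gamma^{-2}-1)^{1/k}=\gamma^{-2/k}(1+O(\gamma^2))$. Hence
\[
M_T(\gamma)=\kappa_1\gamma^{-d/k}+\kappa_2\gamma^{-(d-1)/k}+o_{\gamma\to0}(\gamma^{-(d-1)/k}),
\]
and Corollary~\ref{cor:count} applies with $\beta_1=d/k$ and $\beta_2=(d-1)/k$.
\end{proof}

\appendix
\section*{Appendix}

The two lemmata below are routine. Similar computations appear in the appendix of \cite{AB}.

\begin{lemma}[Summation]\label{lem:sum}
Let $c,\alpha>0$ and $b\in\R$, and assume $0<\delta<1$ or $\delta=b=0$. If $\lambda_n=cn^{-\alpha}(1+bn^{-\delta}+o_{n\to\infty}(n^{-\delta}))$, then
\[
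\ln D(cx^{-\alpha})=\alpha x+\frac b{1-\delta}\,x^{1-\delta}+o_{x\to\infty}(x^{1-\delta}).
\]
\end{lemma}

\begin{proof}
With $\eps=cx^{-\alpha}$, we have $\ln(\lambda_n/\eps)=\alpha\ln(x/n)+bn^{-\delta}+o(n^{-\delta})$. Summing and using $\ln (j!)=j\ln(j/e)+O(\ln j)$ gives
\[
\sum_{n=1}^j\ln\frac{\lambda_n}\eps=\alpha j\ln\frac{ex}j+\frac b{1-\delta}\,j^{1-\delta}+o_{j\to\infty}(j^{1-\delta}),
\]
where the remainder does not depend on $x$. The left-hand side is at most $\ln D(\eps)$ for every $j$, with equality for $j=d\coloneqq\#\{n\mid\lambda_n>\eps\}$. For the lower bound, take $j=\lfloor x\rfloor$, for which $j\ln(ex/j)\ge x-1$. For the upper bound, take $j=d$. Then $d\ln(ex/d)\le x$ because $1+\ln t\le t$, and $d\sim x$ because $\lambda_{d+1}\le\eps<\lambda_d$ and $\lambda_n\sim cn^{-\alpha}$.
\end{proof}

\begin{lemma}[Inversion]\label{lem:inv}
Let $c,\alpha>0$ and $s\in\R$, and assume $0<\delta<1$ or $\delta=s=0$. If
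\[
H(cx^{-\alpha};T)=\frac\alpha{\ln2}\big(x+sx^{1-\delta}+o_{x\to\infty}(x^{1-\delta})\big),
\]
then, with $y\coloneqq m\ln(2)/\alpha$,
\[
\eps_m(T)=cy^{-\alpha}\big(1+\alpha sy^{-\delta}+o_{m\to\infty}(y^{-\delta})\big).
\]
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$ and put $x_\pm\coloneqq y-sy^{1-\delta}\pm\eta y^{1-\delta}$. The hypothesis gives
\[
H(cx_\pm^{-\alpha};T)=m\pm\frac{\alpha\eta}{\ln2}\,y^{1-\delta}+o(y^{1-\delta}),
\]
so $H(cx_-^{-\alpha};T)<m<H(cx_+^{-\alpha};T)$ for large $m$. As the entropy is non-increasing in the radius, it follows that $x_-\le(c/\eps_m(T))^{1/\alpha}\le x_+$. Since $\eta$ was arbitrary,
\[
(c/\eps_m(T))^{1/\alpha}=y\big(1-sy^{-\delta}+o(y^{-\delta})\big).
\]
Raising both sides to the power $-\alpha$ gives the claim.
\end{proof}

\end{document}
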